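\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}

\title{Differential Equation-Constrained Regression with Sparse Data: Worst-Case Minimax Rates for Analytic Models over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy observations are needed, in the worst case, to fit a forced ordinary differential equation (ODE) with $p$ unknown parameters over a horizon $T$. The right-hand side is bounded and analytic in the states and parameters, its known dependence on time and on the experiment is arbitrary, and the solutions remain in a fixed box. For Gaussian errors, large $T$, at most $T^{1/3}$ states and sample sizes $p\le n\le pe^T$, the minimax prediction risk, maximized over models and designs, has order $\min\{1,p(H+\log(n/p))/n\}$. Here $H=\log T$ for scalar equations of degree at most two in the state, and $H=\log^2T$ for general scalar equations. For systems, $H=d\log^2T$ if the interaction graph has no feedback loop and has depth $d$, and $H=T$ if it has a feedback loop. Least squares attains these rates without stability or identifiability assumptions and satisfies an oracle inequality under misspecification. The usual sensitivity bound gives $H=T$ in every case. The improvement rests on an approximation of solutions by rational functions of the parameters, of quasi-polynomial degree. The squared logarithm is already necessary when one known cubic term is added to a first-order linear equation.
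\end{abstract}

\section{Introduction}

Laboratory fire experiments often consume the specimen that they measure. In the wind-tunnel study of \citet{albini}, each firebrand burned under its own conditions and supplied a single final density. The resulting data are sparse, and an analyst hopes that a physical law can stand in for the missing observations.

This hope motivates differential equation-constrained (DE-constrained) regression. \citet{geLQL} analysed the firebrand data with the local quasi-linear (LQL) model $g'=a(t)g+b(t)$, whose coefficients were known up to a few parameters. They found an advantage over local linear regression in two small groups, and attributed its absence elsewhere to the error in the estimated parameters. \citet{geNL} treated a known nonlinear equation, and reported that parametric fitting by the method of \citet{ramsay} deteriorated when the dynamics were fast. These findings raise a basic question. If the form of the equation is known but its parameters are not, how sparse can the data be?

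The natural scale for this question is the horizon $T$, measured in units in which the state changes at rate at most one. Recovering a curve from this rate bound alone takes a number of observations proportional to $T$. Existing general bounds for nonlinear parametric equations are no better. \citet[Corollary~2.1]{zhu} bound the metric entropy through Gr\"onwall's inequality, which gives order $pT$ for $p$ parameters. The bounds of \citet{ahmed} involve the logarithm of the largest sensitivity of the solution to its parameters, and this logarithm is of order $T$ even for logistic growth. Much smaller bounds are known for linear systems, where algebraic methods give logarithmic dependence on the length or bandwidth of the input \citep{dasgupta,kuusela}. For nonlinear recurrences, on the other hand, the Vapnik--Chervonenkis dimension can grow linearly with the length of the input \citep{koiran}.

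In this paper we find the worst-case answer for analytic equations with bounded solutions and arbitrary known forcing. For any such scalar equation, order $p\log^2T$ observations suffice to reach a fixed prediction accuracy, however unstable the equation is. This order cannot be reduced. For systems with at most $T^{1/3}$ states, the answer is determined by the interaction graph. It is $pd\log^2T$ if the graph has no feedback loop and its longest chain has $d$ states, and it is $pT$ otherwise. The upper and lower bounds of order $d\log^2T$ are the main contribution. The other cases use more familiar arguments and complete the classification.

Section~\ref{sec:method} sets out the models, and Section~\ref{sec:est} defines the estimator and the minimax risk. Section~\ref{sec:theory} states the theorems. Sections~\ref{sec:app} and~\ref{sec:mis} give their consequences for burning-rate models and for misspecified equations. Limitations are considered in Section~\ref{sec:disc}, and Section~\ref{sec:conc} summarizes. The proofs are in Appendix~\ref{app}.

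\section{Methodology}\label{sec:method}

\subsection{Differential Equation-Constrained Regression Model}

An \emph{experiment} $x$ specifies an initial value problem for $\nu$ states,
\begin{equation}\label{ode}
g'(t)=F_x(t,g(t),\theta),\qquad g(0)=\gamma_x(\theta),
\end{equation}
together with an observation time $t_x\in[0,T]$ and the state to be observed. We write $g_\theta(x)$ for the value of that state at time $t_x$. The functions $F_x$ and $\gamma_x$ are known. The parameter $\theta$ is unknown, is shared by all experiments, and lies in a nonempty compact set $\Theta\subset[-1,1]^p$. A \emph{model} is a measurable space of experiments and a set $\Theta$ such that each $g_\theta$ is measurable. We observe
\begin{equation}\label{reg}
Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and the model is correctly specified if $m=g_\theta$ for some $\theta\in\Theta$.

If only $t_x$ varies with $x$, this is ordinary regression along one curve. In general each experiment may also have its own forcing, such as a wind record.

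\subsection{Classes of Equations}

The \emph{interaction graph} has the states as its vertices. It has an arrow $j\to i$, for $j\ne i$, when the $i$th component of $F_x$ is allowed to depend on $g_j$. Every component may depend on its own state, and the graph is the same for all experiments. A \emph{feedback loop} is a directed cycle, which necessarily involves at least two states. If there is none, the \emph{depth} $d$ is the largest number of vertices on a directed path. We distinguish three cases and attach a number $H$ to each:
\begin{itemize}
\item[(i)] $\nu=1$ and $F_x$ is a polynomial of degree at most two in $g$: $H=\log T$;
\item[(ii)] the graph has no feedback loop and has depth $d$: $H=d\log^2T$;
\item[(iii)] the graph has a feedback loop: $H=T$.
\end{itemize}
Case (i) includes the LQL and logistic models. Every scalar equation belongs to case (ii), with $d=1$.

\section{The Estimator and Its Risk}\label{sec:est}

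We study the least squares estimator $\widehat g=g_{\widehat\theta}$, where $\widehat\theta$ is a measurable minimizer over $\Theta$ of
\[
\sum_{i=1}^n\{Y_i-g_\theta(X_i)\}^2.
\]
It has no bandwidth or degree to select. Let $\mu$ be the distribution of the $X_i$, called the design, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The benchmark is the worst-case minimax risk
\begin{equation}\label{minimax}
\mathcal R=\sup_{\text{model},\,\mu}\ \inf_{\widetilde g}\ \sup_{\theta\in\Theta}\ \E_\theta\|\widetilde g-g_\theta\|^2 .
\end{equation}
The outer supremum is over models that satisfy the assumptions below with given $p,T,r,\sigma$. In case (i) they have the stated form, and in cases (ii) and (iii) they have a given graph. The infimum is over all estimators, which may use knowledge of the model and of $\mu$.

\section{Theoretical Properties}\label{sec:theory}

Let $V_s$ be the set of complex numbers at distance at most $s$ from $[-1,1]$. Fix $r\in(0,1]$ and $\sigma>0$, and let $T\ge3$. Our assumptions are as follows.
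\begin{itemize}
\item[(I)] $F_x$ is measurable in $t$. For each $t$ it is holomorphic in $(g,\theta)$ on a neighbourhood of $V_r^{\nu+p}$, and its components are bounded by $1$ there. The map $\gamma_x$ is holomorphic on a neighbourhood of $V_r^p$, with components bounded by $2$. Both are real for real arguments.
\item[(II)] For every $x$ and every $\theta\in\Theta$, the solution of \eqref{ode} remains in $[-1,1]^\nu$ on $[0,t_x]$.
\item[(III)] The $X_i$ are independent with distribution $\mu$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the $X_i$. The function $m$ is measurable and $|m|\le1$.
\end{itemize}
Other boxes and bounds reduce to these by rescaling. In particular, a right-hand side bounded by $L$ over a physical time $t_{\max}$ has $T=Lt_{\max}$, so fast dynamics and long experiments are treated alike. Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and $\sigma$ and may change from line to line.

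A \emph{rational map of degree at most $D$} is a vector of real polynomials divided by a common polynomial that is positive at all real arguments, all of total degree at most $D$.

\begin{theorem}[Rational Approximation]\label{thm:rat}
Assume \textnormal{(I)}, \textnormal{(II)} and $\nu\le T$, in case \textnormal{(i)} or \textnormal{(ii)}. Divide $[-1,1]^p$ into $\lceil2/r\rceil^p$ equal cubes. For each cube $U$ and each experiment $x$ there is a rational function $R_{x,U}$ of degree at most $e^{CH}$ such that
\[
|g_\theta(x)-R_{x,U}(\theta)|\le e^{-T}\qquad\text{for all }\theta\in U\cap\Theta.
\]
\end{theorem}

\begin{theorem}[Risk of Least Squares]\label{thm:up}
Assume \textnormal{(I)--(III)}, $\nu\le T$ and $n\ge p$. In each of the cases \textnormal{(i)--(iii)}, and for every design,
\begin{equation}\label{oracle}
\E\|\widehat g-m\|^2\le6\inf_{\theta\in\Theta}\|g_\theta-m\|^2+C\,\frac pn\Bigl(H+\log\frac np\Bigr).
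\end{equation}
\end{theorem}

\begin{theorem}[Minimax Rate]\label{thm:low}
There is an absolute constant $T_0$ such that the following statements hold for $T\ge T_0$, under \textnormal{(I)--(III)}.
\begin{itemize}
\item[(a)] Let $\nu\le T^{1/3}$ and $p\le n\le pe^T$. In case \textnormal{(i)}, and for every graph in cases \textnormal{(ii)} and \textnormal{(iii)},
\[
c\,\psi\le\mathcal R\le C\psi,\qquad \psi=\min\Bigl\{1,\ \frac pn\Bigl(H+\log\frac np\Bigr)\Bigr\}.
\]
\item[(b)] Let $p\le\sqrt T$. There is a single equation
\begin{equation}\label{abel}
g'=a(t)g+b_0(t)+\sum_{i=1}^p\theta_ib_i(t)+\kappa(t)g^3,\qquad g(0)=0,
\end{equation}
with known coefficient functions and $\Theta=[-1,1]^p$, that satisfies \textnormal{(I)} and \textnormal{(II)} and has the following property. If its solution is observed at $n\le cp\log^2T$ independent uniform times in $[0,T]$, then every estimator has maximum risk at least $c$.
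\end{itemize}
\end{theorem}

\begin{remark}
Without the cubic term, \eqref{abel} is an LQL model with partly known coefficients, and order $p\log T$ observations suffice. They still suffice if a quadratic term is added. Degree three is therefore the exact point at which the second logarithm appears, and no further analytic nonlinearity in a scalar equation costs more.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:rat} doubles the length of a time interval about $\log T$ times. Direct composition would square the degree at each doubling. Instead, we form Taylor expansions about polynomially many reference solutions, and average them with weights inversely proportional to their regularized squared ODE residuals. This multiplies the degree by only a power of $T$.

Several ingredients have precedents. Doubling with local interpolation is the basis of the phase flow method of \citet{ying}. The distortion estimate in Lemma~\ref{lem:dist} is of the classical Denjoy--Schwartz type \citep{schwartz}. Rational functions replace branching in \citet{telgarsky}, and \citet{geLQL} use an ODE residual to choose among fitted curves. The lower bound uses the device of computing a quantity, using it, and undoing the computation, which is familiar from \citet{bennett} and \citet{benor}.
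\end{remark}

\section{Application}\label{sec:app}

Let $g$ be the density ratio of a firebrand and $u(t)$ its recorded wind speed. Suppose first that $g$ follows an LQL model whose coefficients are linear combinations of known bounded functions of time and wind, with unknown weights in a box. If the solutions stay in a fixed interval, this is case (i).

A nonlinear alternative is the power law
\[
g'(t)=-\beta\,u(t)^{\alpha_1}g(t)^{\alpha_2},\qquad g(0)=1,
\]
a forced version of the local quasi-exponential model considered by \citet{geLQL}. Suppose that $u$ and $g$ stay in fixed compact subintervals of $(0,\infty)$, the exponents lie in fixed bounded intervals, and $0\le\beta\le\beta_{\max}$. After affine rescaling, (I) and (II) hold with $T$ proportional to $1+\beta_{\max}t_{\max}$. For $n\ge3$, Theorem~\ref{thm:up} bounds the risk under this model by a multiple of $(\log^2T+\log n)/n$. Each firebrand may have a different, arbitrarily irregular wind record and need be measured only once.

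If the diameter obeys its own equation and enters the equation for density, the graph has depth two and the order is unchanged. If density also enters the equation for diameter, the graph has a feedback loop. A polylogarithmic guarantee must then use more than the graph and assumptions (I) and (II).

\section{Model Misspecification}\label{sec:mis}

Inequality~\eqref{oracle} does not require $m$ to satisfy any differential equation. The cost of a wrong constraint is six times the squared distance from $m$ to the model, with no factor depending on $T$.

This cost can also be capped. Compute $\widehat g$ and any competitor $\widetilde g$, such as a local linear fit truncated to $[-1,1]$, from half of the data. Then keep whichever has the smaller squared error on the other half. Lemma~\ref{lem:ls}, applied conditionally to these two functions, bounds the resulting risk by
\[
6\min\bigl\{\E\|\widehat g-m\|^2,\ \E\|\widetilde g-m\|^2\bigr\}+C/n .
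\]
Thus the gain from a correct equation is available without losing the rate of an unconstrained smoother when the equation is wrong.

\section{Discussion}\label{sec:disc}

Sensitivity to the parameters is a poor guide to the amount of data that an ODE model needs. Without feedback, solutions can still separate exponentially fast. Nevertheless, for fixed $p$, $d$ and accuracy, the number of distinguishable response vectors on $n$ experiments is only quasi-polynomial in $T$ and polynomial in $n$; see \eqref{entropy}.

Analyticity cannot be replaced by a bound on a fixed number $k$ of derivatives in $\theta$. Starting from zero, run $g'=(2\pi8^j)^{-k}\cos(2\pi8^j\theta_i)$ for unit time, and then $g'=g$ for time $k\log(2\pi8^j)$. This LQL experiment returns $\cos(2\pi8^j\theta_i)$ and fits within the horizon for $j\le cT/k$. The argument of Appendix~\ref{app:low} then gives risk at least $c\min\{1,pT/(kn)\}$ when $T/k$ is large.

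The results have several limitations. The lower bounds use specially constructed forcing, and a particular model may be much easier than the worst one in its class. The constants have not been optimized, so the theorems give no numerical guarantee for a data set as small as Albini's. The loss measures prediction under the design, and does not measure extrapolation or recovery of $\theta$. Finally, we do not address the cost of finding a global least squares minimizer.

\section{Conclusions}\label{sec:conc}

For analytic equations with bounded solutions and known forcing, a DE constraint can compensate for very sparse data even when its parameters are unknown. In the ranges of Theorem~\ref{thm:low}, the worst-case number of observations per parameter needed for a fixed small risk is of order $\log T$ for scalar quadratic equations, $\log^2T$ for general scalar equations, and $d\log^2T$ for systems of depth $d$ without feedback. One feedback loop raises it to order $T$. Least squares attains all of these orders.

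\appendix
\section{Proofs of Theorems~\ref{thm:rat}--\ref{thm:low}}\label{app}

\subsection{Long Compositions of Scalar Maps}

In this subsection $x$ denotes a scalar state, and $I_s=[-1-s,1+s]$. Bounds on the degrees of rational maps multiply under composition and add when several maps are listed as one.

Fix $\rho\in(0,1/4]$ and integers $M\ge N\ge2$, with $M$ sufficiently large in terms of $\rho$. Let $\Lambda$ be any subset of a real Euclidean space. For $\lambda\in\Lambda$ and $1\le j\le N$, suppose that maps $f_j^\pm=f_j^\pm(\cdot,\lambda)$ satisfy the following conditions.
\begin{itemize}
\item[(A)] They are holomorphic near $V_{4\rho}$ and real on the real axis, and $|f_j^\pm(x)-x|\le\rho/2$ on $V_{4\rho}$. Both $f_j^+\circ f_j^-$ and $f_j^-\circ f_j^+$ are the identity on $V_{3\rho}$.
\item[(B)] There are real polynomials $\hat f_j^\pm(x,\lambda)$ of total degree at most $M^4$ such that $|\hat f_j^\pm-f_j^\pm|\le e^{-M^3}$ on $V_{3\rho}\times\Lambda$.
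\end{itemize}
The map $f_j^+$ takes time $j-1$ to time $j$, and $f_j^-$ takes it back. Orbits may run in either direction. By Cauchy's estimates, each of these maps satisfies
\begin{equation}\label{cauchy}
|f'-1|\le1/2,\qquad|f''|\le1/\rho\qquad\text{on }V_{3\rho}.
\end{equation}

\begin{lemma}[Distortion]\label{lem:dist}
Let $x_0,\ldots,x_k$, with $k\le N$, be the successive points of a forward or backward orbit in $I_\rho$. Let $W_j>0$ be the derivative of $x_j$ with respect to $x_0$, and let $W=\max_{0\le j\le k}W_j$. If $w$ is complex and $|w|\le\rho/(4NW)$, then the orbit of $x_0+w$ is defined, and its $j$th point is within $2W_j|w|$ of $x_j$.
\end{lemma}

\begin{proof}
Let $w_j$ be the difference at step $j$, and suppose that the claim holds before that step. Then $|w_i|\le\rho/(2N)$ for $i<j$. By \eqref{cauchy},
\[
|w_{i+1}|\le f'(x_i)|w_i|+\frac{|w_i|^2}{2\rho}\le f'(x_i)|w_i|\Bigl(1+\frac1{2N}\Bigr),
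\]
where $f$ is the map applied to $x_i$. Multiplying these inequalities gives $|w_j|\le e^{1/2}W_j|w|$.
\end{proof}

\begin{proposition}[Long Compositions]\label{prop}
Assume \textnormal{(A)} and \textnormal{(B)}. Suppose that, for each $\lambda\in\Lambda$, the orbit of the first coordinate $\lambda_1$ from time $0$ to time $N$ lies in $I_{1/M}$. Put $\ell=\lceil\log_2N\rceil$. Then a rational map of $\lambda$, of degree at most $M^{24(\ell+1)}$, approximates all points of this orbit to within $e^{-M^3/2}$, uniformly on $\Lambda$.
\end{proposition}

\begin{proof}
An \emph{anchor} is either $\lambda_1$ or a constant in $M^{-2}\mathbb Z\cap I_\rho$. For $0\le l\le\ell$ put
\[
J_l=I_{(\ell+1-l)/M}\subset I_{\rho/2},\qquad\delta_l=e^{6Ml-M^3}\le e^{-M^3/2}.
\]
For every anchor $z$ and all times $i,j$ with $|i-j|\le2^l$, we construct a rational map of $\lambda$, called the level-$l$ \emph{record} $(z,i,j)$, with the following property:
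\begin{quote}
If the orbit of $z$ from time $i$ to time $j$ lies in $J_l$, then the record approximates each of its points to within $\delta_l$.
\end{quote}
Nothing is required of the record otherwise. At level zero we use $z$ and the appropriate $\hat f^\pm(z,\lambda)$. The level-$\ell$ record $(\lambda_1,0,N)$ will be the required map.

Suppose that level $l$ has been constructed, and write $\delta=\delta_l$. Consider $(z,j_0,j_2)$ with $|j_2-j_0|\le2^{l+1}$. By symmetry we may assume $j_0\le j_2$, and we write $f_j=f_j^+$. Choose $j_1\in[j_0,j_2]$ within $2^l$ of both ends. Let $\hat x_{j_0},\ldots,\hat x_{j_1}$ be the level-$l$ record $(z,j_0,j_1)$.

\medskip\noindent\emph{Step 1: Proposals.}
Take any time $k\in[j_1,j_2]$ and any constant anchor $z'$. Join the records $(z',k,j_1)$ and $(z',k,j_2)$ into a sequence $\hat u_{j_1},\ldots,\hat u_{j_2}$, with $\hat u_k=z'$. Define polynomials in $\xi$ by
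\[
\hat y_{j_1}(\xi)=\xi,\qquad
\hat y_j(\xi)=\hat f_j\bigl(\hat u_{j-1}+\hat y_{j-1}(\xi)\bigr)-\hat f_j(\hat u_{j-1}).
\]
Let $[\hat y_j]_q$ be the truncation of $\hat y_j$ to degree $q=2M^3$. The \emph{proposal} $P$ attached to $(k,z')$ has coordinates
\[
P_j=\hat x_j\quad(j_0\le j\le j_1),\qquad
P_j=\hat u_j+[\hat y_j]_q(\hat x_{j_1}-\hat u_{j_1})\quad(j_1<j\le j_2).
\]
Its regularized squared residual is
\[
Q(P)=\delta^2\Bigl(1+\sum_jP_j^2\Bigr)+(P_{j_0}-z)^2+\sum_{j>j_0}\{P_j-\hat f_j(P_{j-1})\}^2 .
\]
There are at most $M^4$ pairs $(k,z')$. Summing over them, we define the new record as
\begin{equation}\label{avg}
\frac{\sum P/Q(P)}{\sum1/Q(P)}.
\end{equation}

\medskip\noindent\emph{Step 2: Degree.}
We have $\hat y_j=\sum_{i\ge1}\alpha_{ji}\hat y_{j-1}^{\,i}$, where the $\alpha_{ji}$ are polynomials of degree at most $M^4$ in $(\hat u,\lambda)$. Since $\hat y_j(0)=0$, induction on $j$ shows that the coefficient of $\xi^i$ in $\hat y_j$ has degree at most $(j-j_1)i$ in the $\alpha$'s.

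Hence $P$ is a polynomial of degree at most $M^9$ in $\lambda$ and the level-$l$ records, and $Q(P)$ is an everywhere positive polynomial of degree at most $2M^{13}$. Clearing denominators shows that \eqref{avg} has degree at most $M^{18}$. Each level has at most $M^5$ records. Thus the list consisting of $\lambda$ and all records is obtained from the preceding list by a rational map of degree at most $M^{24}$. This proves the degree bound.

\medskip\noindent\emph{Step 3: One proposal is accurate.}
From now on suppose that the true orbit $\mathbf x=(x_{j_0},\ldots,x_{j_2})$ lies in $J_{l+1}$. For $j\ge j_1$, let $W_j$ be the derivative of $x_j$ with respect to $x_{j_1}$. Choose $k$ at which $W_j$ attains its maximum $W$, and choose a constant anchor $z'$ with $|z'-x_k|\le M^{-2}$.

The derivatives along the two orbits from $x_k$ to times $j_1$ and $j_2$ are $W_j/W\le1$. By Lemma~\ref{lem:dist}, the orbit $(u_j)$ through $z'$ at time $k$ satisfies
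\begin{equation}\label{shadow}
|u_j-x_j|\le2M^{-2}W_j/W,\qquad j_1\le j\le j_2.
\end{equation}
It therefore lies in $J_l$. The induction hypothesis gives $|\hat u_j-u_j|\le\delta$, and also $|\hat x_j-x_j|\le\delta$ for $j\le j_1$.

Put $s=\rho/(4NW)$. Then $s\ge e^{-M}$, because $W\le(3/2)^N$. By \eqref{shadow}, $|u_{j_1}-x_{j_1}|\le s/8$. For complex $|\xi|\le s/2$, write the orbit of $u_{j_1}+\xi$ as $u_j+y_j(\xi)$. Lemma~\ref{lem:dist}, now applied at $x_{j_1}$, shows that this orbit lies in $V_{2\rho}$ and that $|y_j(\xi)|\le\rho$. By (B) and \eqref{cauchy},
\[
|\hat y_j(\xi)-y_j(\xi)|\le\tfrac32|\hat y_{j-1}(\xi)-y_{j-1}(\xi)|+5\delta .
\]
Inductively, the left side is at most $10(3/2)^N\delta$, which also keeps all arguments in $V_{3\rho}$. In particular, $|\hat y_j|\le1$ on $|\xi|\le s/2$.

The point $\hat\xi=\hat x_{j_1}-\hat u_{j_1}$ has modulus at most $s/8+2\delta\le s/4$. Cauchy's estimates therefore bound the truncation error at $\hat\xi$ by $2^{-q}\le\delta$. Moreover, $u_{j_1}+\hat\xi$ is within $2\delta$ of $x_{j_1}$, so $|u_j+y_j(\hat\xi)-x_j|\le2(3/2)^N\delta$. Consequently this proposal, which we call $P^*$, satisfies
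\begin{equation}\label{good}
|P^*-\mathbf x|_\infty\le e^M\delta,\qquad Q(P^*)\le e^{3M}\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 4: The other proposals do little harm.}
We claim that every real vector $P$ satisfies
\begin{equation}\label{cert}
|P-\mathbf x|_\infty\le e^{2M}Q(P)/\delta .
\end{equation}
Write $Q=Q(P)$, and note that $\sqrt Q\ge\delta\max\{1,|P|_\infty\}$.

Suppose first that $\sqrt Q\le e^{-M}$. We have $|P_{j_0}-x_{j_0}|\le\sqrt Q$, and
\[
|P_j-x_j|\le\tfrac32|P_{j-1}-x_{j-1}|+2\sqrt Q
\]
whenever $P_{j-1}\in V_{3\rho}$. By induction all the errors are at most $5(3/2)^N\sqrt Q\le\rho$. This gives \eqref{cert}, since $\sqrt Q\le Q/\delta$. If instead $\sqrt Q>e^{-M}$, then
\[
|P-\mathbf x|_\infty\le|P|_\infty+2\le3\sqrt Q/\delta\le3e^MQ/\delta,
\]
and \eqref{cert} holds again.

By \eqref{good} and \eqref{cert}, the error of the record \eqref{avg} is at most
\[
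Q(P^*)\sum\frac{|P-\mathbf x|_\infty}{Q(P)}\le M^4e^{5M}\delta\le\delta_{l+1}.
\]
This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rat}}

Fix an experiment, and drop it from the notation. Fix a cube $U$ with centre $\theta_0$. Its half-side is at most $r/2$. If a function is holomorphic and bounded by $A$ on $V_r^p$, then Cauchy's estimate along complex lines bounds its homogeneous Taylor term of degree $k$ at $\theta_0$ by $A2^{-k}$ on $U$. This bound does not depend on $p$.

\medskip\noindent\textbf{Case (i).}
Write $F=F_0+F_1g+F_2g^2$. Evaluation at $g=-1,0,1$ gives $|F_i|\le2$ on $V_r^p$. The solution of the linear system
\[
y_1'=F_1y_1+F_0y_2,\qquad y_2'=-F_2y_1,\qquad y(0)=(\gamma(\theta),1),
\]
is holomorphic in $\theta$ and bounded by $2e^{4T}$. For $\theta\in\Theta$ we have $g=y_1/y_2$ and $y_2=\exp(-\int F_2g)\ge e^{-2T}$. At the observation time, Taylor polynomials $\hat y_i$ of degree $CT$ approximate $y_i$ on $U$ to within $\delta=e^{-20T}$. The function $\hat y_1\hat y_2/(\hat y_2^2+\delta)$ has the required degree and accuracy.

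\medskip\noindent\textbf{Case (ii).}
Choose $\tau>0$ so that the Bernstein ellipse with parameter $e^{2\tau}$ lies in $V_{r/2}$. Then choose $\rho\le r/8$ so that $V_{4\rho}$ lies inside the ellipse with parameter $e^\tau$. Put $N=\lceil2T/\rho\rceil$ and $M=\lceil C_0T\rceil$, with $C_0$ large in terms of $r$.

Let $f$ be holomorphic, real for real arguments, and bounded by $3$ on $V_{r/2}^\nu\times V_r^p$. Expand it in Chebyshev polynomials in the states and in homogeneous terms in $\theta-\theta_0$. On $V_{4\rho}^\nu\times U$, the term with Chebyshev multi-index $\alpha$ and homogeneous degree $k$ is at most $3\cdot2^\nu e^{-\tau|\alpha|}2^{-k}$. Since $\nu\le M$, truncation to total degree $M^4$ has error at most
\begin{equation}\label{poly}
C^\nu e^{-cM^4}\le e^{-M^3}.
\end{equation}

Divide the duration of the experiment into $N$ equal steps, each of length at most $\rho/2$. The depth of a state is the largest number of vertices on a directed path ending at it. The states of depth less than $k$ form a closed subsystem. Start this subsystem from values $y$ in $V_{r/2}$ at the beginning of step $j$. During that step, a given state of depth $k$ obeys a scalar equation. Let $f_j^\pm(x;y,\theta)$ be its forward and backward solution maps. By Picard iteration they are holomorphic when $x$ and the coordinates of $y$ lie in $V_{r/2}$ and $\theta\in V_r^p$. Since $|F|\le1$, they satisfy (A), and \eqref{poly} supplies the polynomials in (B).

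Put $\epsilon_k=e^{2Mk-M^3/2}$. We show by induction on $k$ that one rational map of $\theta$ approximates all states of depth at most $k$, at all grid times, to within $\epsilon_k$ on $U\cap\Theta$. The case $k=0$ is empty.

Consider a state of depth $k$. Let $\lambda$ list a Taylor approximation of its initial value, of degree $M^4$, followed by $\theta$ and the approximations already constructed. Let $\Lambda$ be the set of these lists for $\theta\in U\cap\Theta$. In $f_j^\pm$, take $y$ to be the entries of $\lambda$ belonging to the beginning of step $j$.

By Cauchy's estimate, $f_j^+$ is $C$-Lipschitz in $y$ for the maximum norm on $V_{4\rho}^\nu$. The distance $\Delta_j$ between the orbit of $\lambda_1$ and the true state therefore satisfies $\Delta_0\le\epsilon_{k-1}$ and $\Delta_j\le\frac32\Delta_{j-1}+C\epsilon_{k-1}$. Hence $\Delta_j\le e^M\epsilon_{k-1}\le1/M$. By (II), Proposition~\ref{prop} applies. It gives an approximation of the true state with error at most $e^M\epsilon_{k-1}+e^{-M^3/2}\le\epsilon_k$.

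Treating all states of depth $k$ in this way multiplies the degree by at most $M^{C\log N}\le T^{C\log T}$. After $d$ rounds the degree is at most $e^{Cd\log^2T}$. The error is $\epsilon_d\le e^{-T}$, because $d\le M$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

For a class $\mathcal G$ of functions with values in $[-1,1]$, let $\mathcal N(\epsilon)$ be the supremum, over all $x_1,\ldots,x_n$, of the $\epsilon$-covering number of $\{(g(x_1),\ldots,g(x_n)):g\in\mathcal G\}$ in the maximum norm. The following lemma is standard.

\begin{lemma}\label{lem:ls}
Assume \textnormal{(III)}, and let $\mathcal G$ be compact in the uniform norm. For $0<\epsilon\le1$, least squares over $\mathcal G$ satisfies
\[
\E\|\widehat g-m\|^2\le6\inf_{g\in\mathcal G}\|g-m\|^2+C\epsilon+Cn^{-1}\log\{2\mathcal N(\epsilon)\}.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. Fix $g\in\mathcal G$ and condition on the $X_i$. Let $Z$ be the maximum of $|\langle\varepsilon,v-g\rangle_n|/\|v-g\|_n$ over the points $v$ of a minimal $\epsilon$-net, with $0/0=0$. The Gaussian maximal inequality gives $\E Z^2\le Cn^{-1}\log\{2\mathcal N(\epsilon)\}$.

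Put $A=\|\widehat g-m\|_n$ and $B=\|g-m\|_n$. The definition of $\widehat g$ gives
\[
A^2\le B^2+2\epsilon\|\varepsilon\|_n+2Z(A+B+\epsilon),
\]
and hence $A^2\le3B^2+10Z^2+2\epsilon^2+4\epsilon\|\varepsilon\|_n$.

Theorem 11.4 of \citet{gyorfi}, applied to the bounded responses $m(X_i)$, gives for all $u>0$
\[
\Pr\Bigl[\sup_{f\in\mathcal G}\bigl\{\|f-m\|^2-2\|f-m\|_n^2\bigr\}>2u\Bigr]\le14\,\mathcal N(u/40)\,e^{-nu/2568}.
\]
Integrating the smaller of this bound and one shows that $\E\|\widehat g-m\|^2\le2\E A^2+C\epsilon+Cn^{-1}\log\{2\mathcal N(\epsilon)\}$. Since $\E B^2=\|g-m\|^2$, the lemma follows.
\end{proof}

We claim that, for $\mathcal G=\{g_\theta:\theta\in\Theta\}$ and $0<\epsilon\le1$,
\begin{equation}\label{entropy}
\log\mathcal N(\epsilon)\le Cp\Bigl(H+\log\frac n{p\epsilon}\Bigr).
\end{equation}
On the real cubes, $F_x$ and $\gamma_x$ are $C$-Lipschitz in the states and parameters for the maximum norm. Gr\"onwall's inequality gives $|g_\theta(x)-g_{\theta'}(x)|\le e^{CT}|\theta-\theta'|_\infty$ on $\Theta$. Thus $\mathcal G$ is compact and $\log\mathcal N(\epsilon)\le Cp\{T+\log(1/\epsilon)\}$. This proves \eqref{entropy} in case (iii), and in all cases when $\epsilon<4e^{-T}$.

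Otherwise apply Theorem~\ref{thm:rat}, and fix a cube $U$. Compare each $R_{x_i,U}(\theta)$ with every multiple of $\epsilon/2$ in $[-2,2]$. The outcomes are the signs of $s$ polynomials of degree at most $D=e^{CH}$, where $p\le s\le9n/\epsilon$. If two points of $U\cap\Theta$ give the same signs, their responses differ by at most $\epsilon/2+2e^{-T}\le\epsilon$.

Any $s\ge p$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDs/p)^p$ sign vectors in $\{-1,0,1\}^s$ \citep{warren,goldberg}. Summing this bound over the cubes proves \eqref{entropy}. Lemma~\ref{lem:ls} with $\epsilon=p/n$ now gives \eqref{oracle}. \qed

\subsection{Computing Chebyshev Polynomials with a Cubic Equation}

A \emph{program} is an equation
\[
g'=a(t)g+b_0(t)+b_1(t)v+\kappa(t)g^3
\]
on a finite time interval, with real piecewise continuous coefficients bounded by one. The real constant $v$ is its input, and the coefficients do not depend on $v$. Running programs in succession composes their solution maps. Reversing time and negating the coefficients gives a program that retraces the same solutions, and so realizes the inverse map.

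Let $\Ch_k(\cos\omega)=\cos k\omega$ be the Chebyshev polynomials, and put $\varphi_j(x)=\frac14\Ch_{2^j}(4x)$. These maps preserve $[-1/4,1/4]$, are even for $j\ge1$, and satisfy $\varphi_i\circ\varphi_j=\varphi_{i+j}$. In this subsection all constants are absolute.

\begin{lemma}\label{lem:prog}
Let $D=2^k$ be sufficiently large, let $0<\eta\le e^{-2D^2}$, and let $0\le j\le k^2$. There is a program of duration at most $CD^2\log(1/\eta)$ with the following property. If $|v^*|\le1/4$ and $|v-v^*|\le\eta$, then the solution starting at zero remains in $[-1,1]$ and ends within $e^{D^2}\eta$ of $\varphi_j(v^*)$.
\end{lemma}

\begin{proof}
Put $s=\eta^2$ and $\delta=\eta^{7D}$.

\medskip\noindent\emph{Step 1: A small polynomial displacement.}
Let $\varphi$ be one of $\varphi_1,\ldots,\varphi_k$. Write $\varphi(y)=\sum_{i=0}^D\alpha_iy^{2i}$, where $|\alpha_i|\le C^D$. We construct a program of duration two whose solution map $\Phi$ satisfies
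\begin{equation}\label{kick}
|\Phi(y)-y-\delta\varphi(y)|\le\delta\eta\qquad\text{for complex }|y|\le1/2 .
\end{equation}
Let $w$ be the polynomial of degree at most $D$ with
\[
\binom{3/2}{i}s^i\int_0^1t^iw(t)\,dt=\alpha_i,\qquad0\le i\le D.
\]
The binomial coefficient has modulus between $c(i+1)^{-5/2}$ and $3/2$. The orthonormal Legendre polynomials on $[0,1]$ of degree at most $D$ have coefficients bounded by $C^D$. Expanding $w$ in these polynomials gives $\|w\|_\infty\le C^Ds^{-D}\le\eta^{-3D}$ on $[0,1]$.

Run $g'=-\frac s2g^3+\delta w(t)$ on $[0,1]$, starting from $y$. The substitution $g=z(1+stz^2)^{-1/2}$ turns this equation into
\[
z'=\delta w(t)(1+stz^2)^{3/2},\qquad z(0)=y .
\]
Next run $g'=\frac s2g^3$ for unit time, which carries $g(1)$ to $z(1)$. Since $|z(t)-y|\le2\delta\|w\|_\infty$,
\[
\Phi(y)=z(1)=y+\delta\int_0^1w(t)(1+sty^2)^{3/2}\,dt+O(\delta^2\|w\|_\infty^2).
\]
By the binomial series, the integral differs from $\varphi(y)$ by at most $Cs^{D+1}\|w\|_\infty\le C^D\eta^2$. The last term is $O(\delta\eta^D)$. This proves \eqref{kick}. Real solutions starting in $[-1/2,1/2]$ remain in $[-1,1]$ throughout.

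\medskip\noindent\emph{Step 2: Iteration.}
Write $j$ as a sum $j_1+j_2+\cdots$ of at most $k$ integers from $\{1,\ldots,k\}$. Put $v_0=v^*$ and $v_l=\varphi_{j_l}(v_{l-1})$. We construct programs whose solution maps $G_l$ are holomorphic on $|x|\le1/8$ and satisfy
\begin{equation}\label{transl}
|G_l(x)-x-v_l|\le\eta_l:=C_1^{Dl}\eta
\end{equation}
there, and whose real solutions from $[-1/8,1/8]$ remain in $[-1,1]$. Here $C_1$ is a large absolute constant. For large $D$ and $l\le k$, we have $\eta_l\le e^{D^2}\eta\le e^{-D^2}$. For $G_0$, run $g'=v$ for unit time.

Suppose that $G_l$ has been constructed. By Rouch\'e's theorem it has a holomorphic inverse from $|y-v_l|\le1/16$ into $|x|<1/8$, and this inverse is real for real $y$. By \eqref{transl}, $|G_l^{-1}(y)-y+v_l|\le\eta_l$. Cauchy's estimate then gives $|(G_l^{-1})'-1|\le32\eta_l$ on $|y-v_l|\le1/32$. Take $\Phi$ from Step~1 with $\varphi=\varphi_{j_{l+1}}$, and define
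\[
G_{l+1}(x)=\delta^{-1}\,G_l^{-1}\bigl(\Phi(G_l(\delta x))\bigr).
\]
This is the solution map of a program, because multiplication by $\delta^{\pm1}$ is achieved by running $g'=\mp g$ for time $\log(1/\delta)$.

For $|x|\le1/8$, the point $y=G_l(\delta x)$ is within $2\eta_l$ of $v_l$. By \eqref{kick}, $\Phi(y)=y+\delta\zeta$, where $|\zeta-v_{l+1}|\le C^D\eta_l$ and hence $|\zeta|\le1$. Integrating $(G_l^{-1})'$ from $y$ to $y+\delta\zeta$ gives
\[
|G_{l+1}(x)-x-\zeta|\le32\eta_l .
\]
This proves \eqref{transl} for $l+1$. Real solutions remain in $[-1,1]$ during the first four of the five stages, by Step~1 and the induction hypothesis. During the final dilation their modulus increases to at most $1/2$.

The durations satisfy $t_0=1$ and $t_{l+1}=2t_l+2+14D\log(1/\eta)$. After at most $k$ iterations the duration is at most $C2^kD\log(1/\eta)=CD^2\log(1/\eta)$. Evaluating the last map at zero proves the lemma.
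\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

The upper bound follows from Theorem~\ref{thm:up} and the trivial bound $\mathcal R\le1$. In all the constructions below, the right-hand sides are bounded by an absolute constant on a neighbourhood of $V_1^{\nu+p}$. Slowing time by that constant gives (I) for every $r\le1$. Unless stated otherwise, states start at zero and stay constant when they are not being moved.

\medskip\noindent\textbf{Reduction to separated sets.}
Suppose that a design $\mu_0$ and a finite set $\Theta_0$, with $L=\log|\Theta_0|\ge2$, satisfy
\[
\Delta\le\|g_\theta-g_{\theta'}\|_{L^2(\mu_0)}^2\le400\Delta\qquad\text{for distinct }\theta,\theta'\in\Theta_0.
\]
Let $\mu$ give weight $w=\min\{1,\sigma^2L/(800\Delta n)\}$ to $\mu_0$, and the remaining weight to an experiment whose response is always zero. The Kullback--Leibler divergences between the laws of the sample are at most $400nw\Delta/(2\sigma^2)\le L/4$. By Fano's inequality, every test among the points of $\Theta_0$ has average error probability at least $1-(L/4+\log2)/L\ge0.4$. Hence the minimax risk is at least
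\begin{equation}\label{fano}
0.1\,w\Delta\ge c\min\{\Delta,L/n\}.
\end{equation}

Say that $B$ experiments with one parameter \emph{read $B$ bits} if their responses take every one of the $2^B$ sign patterns, with all moduli at least $1/5$, as the parameter ranges over $[-1,1]$. Suppose that $B\ge24$. Make one copy of these experiments for each coordinate $\theta_i$, and let $\mu_0$ be uniform on the $pB$ experiments. The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov} supplies at least $2^{pB/8}$ patterns at mutual Hamming distance at least $pB/8$. Thus \eqref{fano}, with $\Delta=1/50$, gives
\begin{equation}\label{bits}
\mathcal R\ge c\min\{1,pB/n\}.
\end{equation}

For $\beta\in\{0,1\}^B$, put $\omega=\frac12\sum_{j=1}^B\beta_j8^{-j}$ and $\vartheta=\cos2\pi\omega$. Modulo one, $8^j\omega$ lies in $\beta_j/2+[0,1/14]$. Therefore
\begin{equation}\label{signs}
(-1)^{\beta_j}\Ch_{8^j}(\vartheta)=(-1)^{\beta_j}\cos(2\pi8^j\omega)\ge0.9,\qquad1\le j\le B.
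\end{equation}
We now show that $B\ge cH$ bits of a parameter $\vartheta$ can be read in each case.

\medskip\noindent\textbf{Case (i).}
For $k=8^j$, run $g'=e^{-2k}\Ch_k(\vartheta)$ for unit time, and then $g'=g$ for time $2k$. The first right-hand side is bounded by one for complex $|\vartheta|\le3$. The response is $\Ch_k(\vartheta)$, and the experiment fits within the horizon if $8^j\le cT$. By \eqref{signs}, this reads $c\log T$ bits.

\medskip\noindent\textbf{Case (ii).}
Label a longest directed path $1\to\cdots\to d$, and choose $D=2^k$ with $D\le T^{1/15}<2D$. For $j\le B=\lfloor dk^2/3\rfloor$, write $3j=j_1+\cdots+j_d$ with $0\le j_l\le k^2$.

Move the states $l=1,\ldots,d$ one after another. State $l$ runs the program of Lemma~\ref{lem:prog} for $\varphi_{j_l}$, with $\eta=e^{-(d+2-l)D^2}$. Its input is $\vartheta/4$ if $l=1$, and the now constant value of state $l-1$ otherwise. The error bound for each output equals the tolerance for the next input. Hence state $d$ ends within $e^{-D^2}$ of $\frac14\Ch_{8^j}(\vartheta)$.

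Since $d\le T^{1/3}$, the total duration is at most $Cd^2D^4\le CT^{14/15}\le T$. By \eqref{signs}, these experiments read $B\ge cd\log^2T$ bits.

\medskip\noindent\textbf{Case (iii).}
Let $i_0\to i_1\to\cdots$ go repeatedly around a feedback loop, and start state $i_0$ at $z_0=\vartheta$. In stage $j$, run
\[
g_{i_j}'=\cos(4\pi g_{i_{j-1}})-g_{i_j}
\]
for time $\log8$, and call the final value $z_j$. All states remain in $[-1,1]$, and $|z_j-\frac78\cos4\pi z_{j-1}|\le1/8$.

Suppose that the continuous function $z_{j-1}(\vartheta)$ covers $[-3/4,3/4]$ on some closed interval. For either choice of sign, it maps a closed subinterval onto $\pm[1/2,3/4]$. On this subinterval the cosine takes both values $1$ and $-1$, so $z_j$ again covers $[-3/4,3/4]$. Nested choices show that the experiments observing $z_1,\ldots,z_B$ read $B=\lfloor cT\rfloor$ bits.

\medskip\noindent\textbf{The term $\log(n/p)$.}
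Put $K=\lfloor(n/p)^{1/50}\rfloor$. If $K<e^8$, then $\log(n/p)$ is bounded and \eqref{bits} suffices. Otherwise, restrict each $\theta_i$ to $S=\{1/K,2/K,\ldots,1\}$. For $i\le p$ and $z\in S$, run $g'=(\theta_i-z)^2$ for unit time, and then $g'=g(1-g)$ for time $3\log K$. Slowing time by a factor of $13$ gives (I), and the duration is then at most $T$, because $n\le pe^T$. These experiments use one state and are quadratic in it, so they are available in all three cases.

The response is zero if $\theta_i=z$, and it lies in $[1-1/K,1]$ otherwise. A Hamming ball of radius $p/2$ in $S^p$ has at most $2^pK^{p/2}$ points. A greedy choice therefore gives at least $K^{p/4}$ parameter vectors at mutual Hamming distance at least $p/2$. Under the uniform design on the $pK$ experiments, their squared distances lie between $1/(2K)$ and $3/K$. By \eqref{fano},
\[
\mathcal R\ge c\min\Bigl\{\frac1K,\frac{p\log K}n\Bigr\}\ge c\,\frac pn\log\frac np .
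\]
Together with \eqref{bits}, this proves part (a).

\medskip\noindent\textbf{A single curve.}
Take the programs of case (ii) with $d=1$. Each has duration at most $CT^{4/15}$, and $B$ is of order $\log^2T$. Divide $[0,T]$ into $pB$ equal blocks, each of length at least $\sqrt T/B$. In block $(i,j)$, run the $j$th program with input $\theta_i/4$, hold the result constant for at least half of the block, and then run the program in reverse. The state returns exactly to zero.

This defines one equation of the form \eqref{abel}. Under the uniform design on $[0,T]$, the parameter vectors used for \eqref{bits} have squared distances between $1/100$ and $4$. If $n\le cp\log^2T$, then $w=1$ in \eqref{fano}, so the design remains uniform and the risk is at least $c$. This proves part (b). \qed

\end{document}
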